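# Rounding Error Analysis of the Normal Equations for Random Matrices: Breakdown at Order $u^{-3/7}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical rounding error analysis replaces the errors of round to nearest by independent random variables. We remove this assumption for the normal equations of a square or nearly square Gaussian matrix $H$ with $n$ columns. Both $A=H^TH$ and its Cholesky factor are computed in deterministic floating-point arithmetic with unit roundoff $u\le n^{-2.31}$. We prove that the computed factor is, up to a vanishing perturbation relative to $A$, the exact factor of $A-bI$, where $b\asymp n^{5/2}u^{3/2}$ is explicit. For square $H$, the factorization therefore succeeds with probability $\exp(-nb/2-\sqrt{nb})+o(1)$, and it breaks down at $n\asymp u^{-3/7}$. The independent-error model misses this transition: in part of the range it predicts success with probability tending to one, while the true probability tends to zero.

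**Index Terms:** Cholesky factorization, floating-point arithmetic, normal equations, round to nearest, Wishart matrices, zero-forcing detection.

## I. Introduction

Rounding error analysis should tell us how large a problem a given precision can solve. Von Neumann and Goldstine [2], [3] asked this for the inversion of a matrix through its Gram matrix, taking Gaussian matrices as the typical case. The same computation is now used for zero-forcing (ZF) detection [1], [4]. For a square Gaussian $H$, the condition number of $A=H^TH$ is of order $n^2$ [5]. Wilkinson's worst-case analysis [6] then guarantees that Cholesky factorization succeeds for $n\ll u^{-2/7}$. The rule of thumb $\mathrm{cond}(A)u<1$ suggests success up to $n\approx u^{-1/2}$.

Probabilistic analyses aim to close such gaps. Higham and Mary [7] and Ipsen and Zhou [8] bounded the accumulation of random errors of mean zero. Fang and Chen [1], whose paper is our starting point, derived variance formulas for products of random matrices and for factorizations of Wishart matrices, with ZF detection as their example. Osinsky et al. [9] gave probabilistic error estimates for Cholesky-based detection. Tropp [10] treated Cholesky factorization with stochastic rounding, and Sao et al. [11] developed a second-moment theory for conditionally unbiased errors.

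Round to nearest, however, is deterministic. Its errors have been studied rigorously for scalar operations [12], and for fixed computations as the grid is refined [13]. Bias has been observed in long positive sums [7], [8], [11] and included in a model [14]. Fang and Chen report a failure of their own model on a multiple of a sum of squares. Closest to the effect studied here, McLaughlin, Holton and Choi [15] measured an underestimated diagonal in Gram matrices computed on GPUs. To our knowledge, no earlier work determines the dimension at which the factorization actually fails.

There are two obstacles. The $n^3$ rounding errors are functions of only $n^2$ inputs, and the matrix being factorized has already been through a rounded computation. In addition, breakdown depends on the errors along the lowest eigenvectors of $A$, which are functions of the same inputs. Our contributions are the following.

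- **General analysis of dependent errors.** We bound a perturbation relative to a Wishart matrix using entrywise information only (Theorem 1). The perturbation may be a discontinuous function of $H$.
- **Specific analysis of the normal equations.** With no assumption on the errors, we show that the whole computation acts as the shift $A\mapsto A-bI$ (Theorems 2 and 3). The main idea is that each pivot column supplies fresh randomness to every entry that it updates.
- **The exact breakdown law.** We find the limiting success probability and the error of the ZF detector. We also prove that the independent-error model gives the wrong answer (Corollaries 1 and 2).

The Fourier treatment of rounding is classical [16]. We combine it with the double large sieve [17], used much as bilinear sums are used in two-source randomness extraction [18].

*Organization:* Section II fixes the arithmetic. Section III gives the general tools, and Section IV applies them to the normal equations. Sections V and VI discuss the results and conclude. The longer proofs are in the appendices.

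*Notation:* $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, and $\|\cdot\|_{L^J}$ is a moment norm. Inequalities between symmetric matrices refer to the positive semidefinite order. We put $\mathrm e(x)=e^{2\pi\mathrm ix}$, and $C$ denotes constants.

An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. As in [19], $X\prec Y$ or $X=O_\prec(Y)$ means that $|X|\le n^\alpha Y$ w.o.p. for every $\alpha>0$, uniformly in all indices. We truncate at a level $\Lambda=n^\alpha$ with $\alpha$ arbitrarily small, and absorb fixed powers of $\Lambda$ into $\prec$. By Markov's inequality, these bounds pass to conditional expectations and moments of polynomially bounded variables. The symbols $O_P$ and $o_P$ denote bounds in probability.

## II. Floating-Point Arithmetic Model

Let $\mathbb F$ be the set of binary numbers with $t$ significant digits and unrestricted exponent, and let $u=2^{-t}$. A *binade* is an interval $[2^e,2^{e+1})$ or its negative. The spacing of $\mathbb F$ in the binade of $x$ is
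$$\mathrm{ulp}(x)=2^{\lfloor\log_2|x|\rfloor+1}u .$$
We write $\mathrm{rd}_\Delta$ for rounding to the nearest multiple of $\Delta$, with ties going to the even multiple.

**Model 1 (Round to nearest).** Each input and each result of $+,-,\times,/,\sqrt{\ }$ is rounded by $\mathrm{fl}(x)=\mathrm{rd}_{\mathrm{ulp}(x)}(x)$.

This is the default IEEE 754 arithmetic without overflow or underflow. We use it throughout. The next model, which includes that of [1], is used only for comparison.

**Model 2 (Independent errors).** Each rounding multiplies the exact value by $1+\delta$. The $\delta$'s are independent of each other and of the data, have mean zero, and satisfy $|\delta|\le u$.

Fix an integer $d\ge0$ and put $m=n+d$. Let $H\in\mathbb R^{m\times n}$ have independent $\mathcal N(0,1)$ entries, and let $A=H^TH$.

**Algorithm 1 (Normal equations).** Put $\hat h_{li}=\mathrm{fl}(h_{li})$, and start from the symmetric array $s_{ij}=0$.

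1. *Gram stage.* For $l=1,\dots,m$, set $s_{ij}\leftarrow\mathrm{fl}(s_{ij}+\mathrm{fl}(\hat h_{li}\hat h_{lj}))$.
2. *Cholesky stage.* For $k=1,\dots,n$, stop if $s_{kk}\le0$. Otherwise set, for $i,j>k$,
$$\hat r_{kk}=\mathrm{fl}(\sqrt{s_{kk}}),\qquad \hat r_{kj}=\mathrm{fl}(s_{kj}/\hat r_{kk}),\qquad s_{ij}\leftarrow\mathrm{fl}(s_{ij}-\mathrm{fl}(\hat r_{ki}\hat r_{kj})).$$

The algorithm *succeeds* if all $n$ pivots are positive. The error of one update is
$$\rho(s,p)=\mathrm{fl}(s+\mathrm{fl}(p))-s-p. \tag{1}$$
We let $n\to\infty$ with
$$n^{-5}\le u\le n^{-2.31},\qquad \bar u=\sqrt n\,u. \tag{2}$$
The lower bound on $u$ is removed in Theorem 3.

## III. General Analysis of Dependent Rounding Errors

Let $h_j$ be the columns of $H$, and let $H=QR$ be its exact QR factorization, with columns $q_j$ and $r_{jj}>0$. Write $H_k=(h_1,\dots,h_k)$ and $\mathcal F_k=\sigma(H_k)$. Let $A_k,R_k$ be the leading blocks of order $k$, and let $P_k$ project onto the orthogonal complement of the range of $H_k$. We put
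$$K=K_k=m-k+1 .$$
We first state two known results.

**Lemma 1 (Wishart matrices [20, Ch. 3], [21, Prop. 10.4]).** The entries of $R$ are independent, with $r_{kj}\sim\mathcal N(0,1)$ for $k<j$ and $r_{kk}^2\sim\chi^2_K$. Also $1/(A_k^{-1})_{ii}\sim\chi^2_K$. For $K\ge5$ and $x\ge1$, each of the events
$$\|A_k^{-1}\|>Cx^2n/K^2,\qquad \operatorname{tr}A_k^{-1}>Cx^2n/K$$
has probability at most $x^{1-K}$.

With $g=(r_{ik})_{i<k}$ we have $\operatorname{tr}A_k^{-1}=\operatorname{tr}A_{k-1}^{-1}+(1+\|R_{k-1}^{-1}g\|^2)/r_{kk}^2$. Applying this to the last few columns gives $\operatorname{tr}A^{-1}=O_P(n)$.

**Lemma 2 (Double large sieve [17, Lemma 2.4]).** Let $X,Y$ be independent discrete random vectors in $\mathbb R^J$. Let $F,G$ be bounded functions that vanish outside $[-\Lambda,\Lambda]^J$. For $|\xi|\ge1$,
$$\big|\mathbb E\,F(X)G(Y)\,\mathrm e(\xi X^TY)\big|^2\le(C\Lambda^2|\xi|)^J\,\mathcal C(F,X)\,\mathcal C(G,Y).$$
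Here $\mathcal C(F,X)=\mathbb E\,|F(X)F(X')|\mathbf 1\{\|X-X'\|_\infty\le1/|\xi|\}$, with $X'$ an independent copy of $X$.

### A. Rounding Error Analysis for One Update

**Lemma 3 (Products).** Let $s\in\mathbb F$ be measurable with respect to a $\sigma$-field $\mathcal G$. Let $p$ and $\Theta\in[0,1]$ be random variables, with $\Theta=0$ when $|p|>\Lambda^2$. Suppose that, for some $J\ge1$ and $u\le\eta\le1$,
$$\big\|\mathbb E[\Theta\,\mathrm e(\xi p)\mid\mathcal G]\big\|_{L^J}\prec|\xi|^{-1/2}+\eta|\xi|^{1/2}\qquad(1\le|\xi|\le u^{-2}).$$
Then
$$\big\|\mathbf 1\{8\Lambda^2\le|s|\le\Lambda\sqrt n\}\,\mathbb E[\Theta\rho(s,p)\mid\mathcal G]\big\|_{L^J}\prec\gamma(\eta):=\bar u^{3/2}+(\bar u\eta)^{2/3}. \tag{3}$$

**Lemma 4 (Squares).** Let $u\le\Delta\le1$, let $\psi_\Delta(x)=x^2-\mathrm{rd}_\Delta(x^2)$, and put
$$c_*=\frac{(1-2^{-1/2})\,\zeta(3/2)}{(2\pi)^{3/2}}=0.04858\ldots \tag{4}$$

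1. For a $C^1$ probability density $f$, we have $|\int\psi_\Delta f|\le C\Delta^{3/2}\int|f'|$. If $|f'(x)|\le C|x|e^{-x^2/4}$, then
$$\int\psi_\Delta f=c_*\sqrt{2\pi}\,f(0)\,\Delta^{3/2}+O(\Delta^2).$$
2. For $u\le\delta\le1$ there is a function $0\le\bar\psi\le C\Delta$ with $\int\bar\psi\prec\delta$ and the following property. Suppose that $s\in\mathbb F$ and $s\pm\mathrm{fl}(X^2)$ lie in one binade of spacing $\Delta$, that $|x|\le\Lambda$, and that $|X-x|\le\Lambda\delta$. Then
$$|\rho(s,\pm X^2)\pm\psi_\Delta(x)|\le\bar\psi(x).$$

*Proof:* Both lemmas are proved in Appendix A. ∎

Lemma 3 covers double rounding, ties and changes of exponent. Lemma 4 shows that adding a Gaussian square loses about $c_*\Delta^{3/2}$ on average. The cause is the singular density of the square at zero.

### B. Rounding Error Analysis Relative to a Wishart Matrix

**Theorem 1 (Accumulation over columns).** Let $N$ be a symmetric matrix with entries bounded by $2$, such that $N_{ij}$ is $\mathcal F_j$-measurable for $i\le j$. Let $\varepsilon=n^{-c}$ with $c>0$. Suppose that, for all $j$:

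- (a) $N_{ij}\prec\varepsilon/n$ for $i<j$, and $N_{jj}\prec\varepsilon/\sqrt n$;
- (b) $\sum_{i<j}\|\mathbb E[N_{ij}h_j\mid\mathcal F_{j-1}]\|_{L^2}\prec\varepsilon/\sqrt n$;
- (c) $\|\sum_{i\le j}\mathbb E[N_{ii}\mid\mathcal F_{i-1}]\|_{L^2}\prec\varepsilon\sqrt{K_j}$.

Then, for every $c'<c$, we have $\|A^{-1/2}NA^{-1/2}\|_F\le n^{-c'}$ with probability tending to one. The same holds for any larger filtration in which $h_j$ is independent of $\mathcal F_{j-1}$.

*Proof:* See Appendix B. ∎

Condition (b) takes the place of independence between $N$ and the eigenvectors of $A$. It asks only that each entry be weakly correlated with linear functions of its own column.

## IV. Specific Analysis of the Normal Equations for Wishart Matrices

### A. Rounding Error Analysis for the Entries

Let $S^{(k)}=(s^{(k)}_{ij})_{i,j>k}$ be the array after $k$ Cholesky steps, and let $x_l^T$ be row $l$ of the computed factor $\hat R$. Define the backward error $E^{(k)}$ by
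$$A+E^{(k)}=\sum_{l\le k}x_lx_l^T+(0\oplus S^{(k)}). \tag{5}$$
Put $k_0=n-\lceil n^{5/8}\rceil$, $E=E^{(k_0)}$, and
$$b_j=c_*\sum_{l=1}^{n-j}\mathrm{ulp}(l)^{3/2},\qquad b=\frac1n\sum_{j=1}^nb_j=\frac{c_*}n\sum_{l=1}^n(n-l)\,\mathrm{ulp}(l)^{3/2}. \tag{6}$$

So that everything is defined, we replace a nonpositive pivot among the first $k_0$ by $1$. Inside expectations, we replace an error of modulus greater than $1$ by $0$. W.o.p. neither replacement occurs.

**Theorem 2 (Entries of the backward error).** W.o.p. the first $k_0$ pivots are positive. Moreover, $\|S^{(k_0)}\|_F\prec(n-k_0)^{3/2}$, and
$$E_{ij}\prec nu\quad(i\ne j),\qquad E_{jj}\prec n^{27/16}u, \tag{7}$$
$$\sum_{i<j}\big\|\mathbb E[E_{ij}h_j\mid\mathcal F_{j-1}]\big\|_{L^2}\prec n^{-1/2-1/80}\quad\text{for each }j, \tag{8}$$
$$\sum_{j=1}^n\big\|\mathbb E[E_{jj}\mid\mathcal F_{j-1}]+b_j\big\|_{L^2}\prec n^{9/4}u. \tag{9}$$

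*Proof:* See Appendix C. ∎

The form of $b_j$ has a simple explanation. The entry $s_{jj}$ rises from $0$ to about $n$ in the Gram stage, then falls to about $n-j$ in the Cholesky stage. The two stages have opposite biases, which cancel on the part of the path that is traveled twice.

### B. Rounding Error Analysis for the Cholesky Factor

**Theorem 3 (Rounding acts as a negative shift).** Fix $d\ge0$ and let $u\le n^{-2.31}$. With probability tending to one, both of the following hold.

1. If $(1-n^{-1/100})\lambda_{\min}(A)>b$, then Algorithm 1 succeeds.
2. If Algorithm 1 succeeds, then
$$\big\|A^{-1/2}\big(\hat R^T\hat R-(A-bI)\big)A^{-1/2}\big\|\le n^{-1/100}, \tag{10}$$
and in particular $(1+n^{-1/100})\lambda_{\min}(A)>b$.

*Proof:* See Appendix D. ∎

### C. Breakdown and ZF Detection

For $m=n$ the exact ZF detector is $H^{-1}$. The detector defined by the computed factor is $\hat G=(\hat R^T\hat R)^{-1}H^T$.

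**Corollary 1 (The $3/7$ law).** Let $m=n$ and $u\le n^{-2.31}$. Then
$$\mathbb P(\text{Algorithm 1 succeeds})=\exp\Big(-\frac{nb}2-\sqrt{nb}\Big)+o(1),\qquad nb\asymp(n^{7/3}u)^{3/2}. \tag{11}$$
Thus the probability tends to $1$ if $n^{7/3}u\to0$, and to $0$ if $n^{7/3}u\to\infty$. On the event of success,
$$\frac{\|\hat G-H^{-1}\|}{\|H^{-1}\|}=\frac b{\lambda_{\min}(A)-b}+o_P(1). \tag{12}$$

*Proof:* The order of $nb$ follows from $lu<\mathrm{ulp}(l)\le2lu$. Edelman [5] proved that $\mathbb P(n\lambda_{\min}(A)>x)\to e^{-x/2-\sqrt x}$. This law has no atoms, so the convergence is uniform and
$$\mathbb P\big(|b/\lambda_{\min}(A)-1|\le n^{-1/400}\big)\to0 .$$
By Theorem 3, success therefore differs from $\{\lambda_{\min}(A)>b\}$ by an event of vanishing probability. This proves (11).

On success we may thus assume $I-bA^{-1}\ge n^{-1/400}I$. Since $A^{-1/2}H^T$ is orthogonal, (10) gives
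$$\|\hat G-(A-bI)^{-1}H^T\|\le2n^{-1/200}\|H^{-1}\|.$$
The singular values of $(A-bI)^{-1}H^T-H^{-1}$ are $b\lambda^{-1/2}/(\lambda-b)$, where $\lambda$ runs over the eigenvalues of $A$. The largest occurs at $\lambda_{\min}(A)$, which proves (12). ∎

**Corollary 2 (Two cases without a shift).** Theorem 3 holds with $b=0$ in each of the following cases, so that the success probability tends to one for all $u\le n^{-2.31}$:

1. the arithmetic follows Model 2;
2. the arithmetic follows Model 1, but the updates of the diagonal entries are exact.

*Proof:* Step 1 of Appendix C and Appendix D use only the relative error bound $u$ and the dependence of entries on columns. They apply in both cases. It remains to check the hypotheses of Theorem 1 for $N=E$.

In the first case, add to $\mathcal F_j$ the $\delta$'s of the first $j$ columns. For $i\le j$, each update error of entry $(i,j)$ is a sum of two terms of the form $z\delta$. In each, $\delta$ is independent of $(z,H,\mathcal F_{j-1})$. Truncating $z$ and applying Azuma's inequality gives $E_{ij}\prec nu$ and $E_{jj}\prec n^{3/2}u$. The truncated terms contribute nothing to (b) and (c). The errors from inputs, divisions and square roots are $O_\prec(\bar u)$ off the diagonal and $O_\prec(nu)$ on it, which is small enough.

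In the second case, the bound $E^{(k)}_{jj}\prec nu$ replaces Steps 4 and 7 of Appendix C. The other steps use the diagonal errors only through upper bounds. ∎

## V. Discussion

**A case where Model 2 gives the wrong answer.** Take $m=n$ and $u\asymp n^{-2.32}$. The success probability tends to one under Model 2 and to zero in true arithmetic. No choice of error variance repairs this, since Corollary 2 allows every distribution of mean zero.

**Why a small bias decides the outcome.** At $u\asymp n^{-7/3}$, a diagonal entry has a bias of order $1/n$. This is below the scale $n^{3/2}u=n^{-5/6}$ of square-root accumulation. The biases, however, share one sign and survive averaging along the lowest eigenvector. By Corollary 2, treating only the $O(n^2)$ diagonal updates accurately removes the effect. A similar remedy is used for Gram matrices in [15].

**Size of the threshold.** When $n$ is a power of two, summing (6) over binades gives $nb\approx0.00952\,n^{7/2}u^{3/2}$. The limiting formula equals $1/2$ near $n=3\times10^3$ in single precision, and near $n=2\times10^7$ in double precision. The corresponding values of $u^{-1/2}$ are about $4\times10^3$ and $9\times10^7$. The two scales separate slowly, so we do not claim that (11) is accurate in single precision. No simulations were performed.

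**Scope.** The results concern real Gaussian matrices, fixed $m-n$, and the summation order of Algorithm 1. The range $u\le n^{-2.31}$ contains the whole transition from success to failure, but we prove nothing for coarser precision. Formula (12) does not include rounding in the later application of the detector.

## VI. Conclusions

We have analyzed the formation and factorization of a Wishart matrix under deterministic round to nearest. The rounding errors act together as an explicit negative multiple of the identity. For square matrices, the transition from failure to success occurs at $\tfrac73\log_2n+O(1)$ bits, and its profile is the law of the smallest eigenvalue.

## Appendix A: Proofs of Lemmas 3 and 4

*Lemma 3.* Fix $s$ in the stated range and put $\Delta=\mathrm{ulp}(s)\le2\Lambda\bar u$. Let $\theta$ be the trapezoid equal to $1$ on $[-\Lambda^2,\Lambda^2]$ and to $0$ outside $[-2\Lambda^2,2\Lambda^2]$. Put $\varrho=\theta\,\rho(s,\cdot)$. On the support of $\theta$ we have $|p|\le|s|/4$.

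For $|p|\le\Delta/8$ we have $\rho(s,p)=\mathrm{rd}_\Delta(p)-p$. Split the rest of the support into $O(\log n)$ intervals on which the binades of $p$ and $s+\mathrm{fl}(p)$ are constant. On each of them,
$$\rho(s,p)=\mathrm{rd}_{\Delta_2}\big(s+\mathrm{rd}_{\Delta_1}(p)\big)-s-p,$$
where $\Delta_1$ divides $\Delta$ and $\Delta_2\in\{\Delta/2,\Delta,2\Delta\}$.

Viewed on all of $\mathbb R$, each of these expressions has period $4\Delta$ and variation $O(\Delta)$ per period. Each changes sign under $p\mapsto-2s-p$, and so has mean zero. Its $l$th Fourier coefficient is therefore $O(\Delta/|l|)$, and
$$|\hat\varrho(\xi)|\le W_\Delta(\xi):=C\log n\sum_{l\ne0}\frac\Delta{|l|}\min\Big(\Lambda^2,\Big|\xi-\frac l{4\Delta}\Big|^{-1}\Big).$$
We have $W_\Delta\prec\Delta^2$ for $|\xi|\le1/(8\Delta)$, and $\int_{-T}^TW_\Delta\prec\Delta$ for $1\le T\le u^{-2}$.

Let $F(x)=\mathbb E[\Theta\varrho(p+x)\mid\mathcal G]$. Rounding is monotone, so $\varrho(x)+2x$ and $F(x)+2x$ are nondecreasing. Esseen's smoothing argument [22, XVI.3] gives
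$$\sup|F|\le\frac CT+C\int_{-T}^T|\hat F| .$$
Indeed, let $S=\sup|F|$. Choose $y=C/T$ so that the Fejér kernel of bandwidth $T$ has mass at least $0.9$ in $[-y,y]$. If $F(x)\ge0.9S$, then $F\ge0.9S-4y$ on $[x,x+2y]$. The convolution of $F$ with the kernel is then at least $0.7S-4y$ at $x+y$, and it is at most $\int_{-T}^T|\hat F|$. The case $F(x)\le-0.9S$ is symmetric.

Now $|\hat F(\xi)|\le W_\Delta(\xi)\,|\mathbb E[\Theta\,\mathrm e(\xi p)\mid\mathcal G]|$. Sum over the $O(\log n)$ possible values of $\Delta$ and apply Minkowski's inequality. The left side of (3) is
$$O_\prec\big(T^{-1}+\bar u^{3/2}+\bar u\eta T^{1/2}\big).$$
Take $T=(\bar u\eta)^{-2/3}$. ∎

*Lemma 4.* Put $\Psi(y)=\int_0^y\psi_1$. Substituting $v=x^2$ and integrating by parts gives $\Psi(y)=\Psi_\infty\operatorname{sgn}y+O(1/(1+|y|))$. From
$$v-\mathrm{rd}_1(v)=\sum_{l\ge1}\frac{(-1)^{l+1}\sin2\pi lv}{\pi l},\qquad\int_0^\infty\frac{\sin2\pi lv}{\sqrt v}\,dv=\frac1{2\sqrt l},$$
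we obtain $2\Psi_\infty=c_*\sqrt{2\pi}$. Part 1 now follows from
$$\int\psi_\Delta f=-\Delta^{3/2}\int\Psi(x/\sqrt\Delta)f'(x)\,dx .$$

For part 2, the update adds or subtracts a multiple of $\Delta$ nearest to $\mathrm{fl}(X^2)$. The number $\sqrt{\mathrm{fl}(X^2)}$ is within $C\Lambda\delta$ of $|x|$. So this multiple is $\mathrm{rd}_\Delta(x^2)$, unless $x$ is within $C\Lambda\delta$ of one of the $O(\Lambda^2/\Delta)$ relevant jumps of $\psi_\Delta$. Away from these jumps, the difference to be bounded is $|X^2-x^2|\le3\Lambda^2\delta$. In every case it is $O(\Delta)$. Take $\bar\psi$ to be the resulting bound on $[-\Lambda,\Lambda]$, and zero elsewhere. ∎

## Appendix B: Proof of Theorem 1

The matrix $M=R^{-T}NR^{-1}$ is orthogonally similar to $A^{-1/2}NA^{-1/2}$. Let $M_j$ be its leading block of order $j$, which is $\mathcal F_j$-measurable. At step $j$ put
$$K=K_j,\quad g=(r_{ij})_{i<j},\quad r=r_{jj},\quad y=R_{j-1}^{-T}(N_{ij})_{i<j},\quad v_j=N_{jj}-2g^Ty .$$
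Then $g$, $r$ and $\mathcal F_{j-1}$ are independent, and
$$(M_{ij})_{i<j}=\frac{y-M_{j-1}g}r,\qquad M_{jj}=\frac{g^TM_{j-1}g+v_j}{r^2}. \tag{13}$$
We first consider the steps with $K\ge20$. Lemma 1, (a) and Hölder's inequality give
$$\|y\|_{L^4}\prec\varepsilon/K,\qquad\|v_j\|_{L^4}\prec\varepsilon/\sqrt K. \tag{14}$$
Define
$$Z_j=(K_j-2)\operatorname{tr}M_j,\qquad z_j=\mathbb EZ_j^2,\qquad\varphi_j=K_j^2\,\mathbb E\|M_j\|_F^2 .$$

*The trace.* Put $\omega=(K-2)/r^2$, so that $\mathbb E\omega=1$ and $\|\omega-1\|_{L^4}\le CK^{-1/2}$. By (13),
$$Z_j-Z_{j-1}=\big(\omega g^TM_{j-1}g-\operatorname{tr}M_{j-1}\big)+(\omega-1)v_j+v_j .$$
The first term is a martingale difference with second moment at most $C(\varphi_{j-1}/K^2+z_{j-1}/K^3)$. By (14), the partial sums of $(\omega-1)v_j$ have $L^2$ norm $\prec\varepsilon$. The same holds for the partial sums of the martingale differences $v_j-\mathbb E[v_j\mid\mathcal F_{j-1}]$.

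For the conditional means, let $p_i^T$ be row $i$ of the pseudoinverse of $H_{j-1}$. Then
$$\mathbb E[g^Ty\mid\mathcal F_{j-1}]=\sum_{i<j}p_i^T\,\mathbb E[N_{ij}h_j\mid\mathcal F_{j-1}].$$
If $K>\log^2n$, then $\|p_i\|^2=(A_{j-1}^{-1})_{ii}\le2/K$ w.o.p. By (b), the displayed quantity then has $L^2$ norm $\prec\varepsilon/\sqrt{nK}$. For smaller $K$ use (14). The sum over $j$ is $\prec\varepsilon$.

Fix $\alpha>0$ and put $\varepsilon_1=n^\alpha\varepsilon$. Together with (c), we have shown that
$$z_j\le\beta_{j-1}+\varepsilon_1^2K_j,\qquad\beta_j:=C\sum_{i\le j}\Big(\frac{\varphi_i}{K_i^2}+\frac{z_i}{K_i^3}\Big). \tag{15}$$

*The Frobenius norm.* Put $\theta=1/\log n$, and use
$$\|y-M_{j-1}g\|^2\le(1+\theta)\|M_{j-1}g\|^2+(1+1/\theta)\|y\|^2 .$$
Then (13) and (14) give
$$\mathbb E\|M_j\|_F^2\le\Big(1+\frac{2+2\theta}{K-2}+\frac C{K^2}\Big)\mathbb E\|M_{j-1}\|_F^2+\frac{Cz_{j-1}}{K^4}+\frac{\varepsilon_1^2}{K^3}.$$
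Multiply by $K^2$, recall that $K_{j-1}=K+1$, and insert (15). This yields
$$\varphi_j+\beta_j\le\Big(1+\frac{2\theta}K+\frac C{K^2}\Big)(\varphi_{j-1}+\beta_{j-1})+\frac{C\varepsilon_1^2}K .$$
The product of the growth factors is bounded. Hence $\varphi_j+\beta_j\le C\varepsilon_1^2\log n$.

*The last columns.* At the last $j$ with $K_j\ge20$, both $\|M_j\|_F$ and $\operatorname{tr}M_j$ are $O_P(\varepsilon_1\log n)$. Fewer than $20$ steps remain. In each of them $1/r=O_P(1)$ and $\|R_{j-1}^{-1}\|_F=O_P(\sqrt n)$, so $\|y\|$ and $v_j$ are $O_P(\varepsilon_1)$. Also $\|M_{j-1}g\|$ and $g^TM_{j-1}g-\operatorname{tr}M_{j-1}$ are $O_P(\|M_{j-1}\|_F)$. By (13), the two bounds persist up to $j=n$. Since $\alpha$ is arbitrary, the theorem follows. ∎

## Appendix C: Proof of Theorem 2

Throughout, $k\le k_0$, so that $K\ge n^{5/8}$. We use the following dependence structure repeatedly.

- For $i,j>k$, the entries $s^{(k)}_{ij}$ and $E^{(k)}_{ij}$ depend only on $H_k,h_i,h_j$.
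- For $j>k$, the entries $\hat r_{kj}$ and $E_{kj}$ depend only on $H_k,h_j$, through functions that do not vary with $j$.

We also use that, for a standard Gaussian vector $h$ independent of a matrix $V$, we have $\|Vh\|\prec\|V\|_F$ and $h^TVh\prec\|V\|_*$.

### Step 1: Worst-case bounds

In the Gram stage, computed and exact partial sums differ by $O_\prec(n^2u)$. After $l$ terms they are therefore $O_\prec(\sqrt l)$ off the diagonal and $l+O_\prec(\sqrt l)$ on it. Hence $E^{(0)}_{ij}\prec n^{3/2}u$ for $i\ne j$, and $E^{(0)}_{jj}\prec n^2u$. In a Cholesky step,
$$|E^{(k)}_{ij}-E^{(k-1)}_{ij}|\le Cu\big(|s^{(k-1)}_{ij}|+|\hat r_{ki}\hat r_{kj}|\big)\qquad(i,j\ge k). \tag{16}$$

W.o.p. $\|A\|\le Cn$ and, by Lemma 1, $\lambda_{\min}(A_{k_0})\ge n^{0.24}$. Suppose that $\|E^{(k-1)}\|_F\le n^{0.2}$. Then each leading block of $A+E^{(k-1)}$ of order $l\le k_0$ dominates $A_l/2$, and its Schur complement has norm $O(n)$. Taking $l=k-1$ and $l=k$ shows that pivot $k$ is positive and that $\|S^{(k-1)}\|+\|x_k\|^2=O(n)$. By (16), the step adds $O(n^{3/2}u)$ to the Frobenius norm of the error. Since $n^{5/2}u\le n^{0.19}$, the induction continues up to $k_0$.

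Let $B$ be the leading block of order $k$ of $A+E^{(k)}$. For $i,j>k$ put
$$w_j=(E^{(k)}_{lj})_{l\le k},\qquad a^{(k)}_{ij}=h_i^TP_kh_j,\qquad D^{(k)}_{ij}=s^{(k)}_{ij}-a^{(k)}_{ij}.$$
By (5), $S^{(k)}$ is the Schur complement of $B$. With $W=H_k(A_k^{-1}-B^{-1})H_k^T$, this gives
$$D^{(k)}_{ij}=E^{(k)}_{ij}+h_i^TWh_j-w_i^TB^{-1}H_k^Th_j-w_j^TB^{-1}H_k^Th_i-w_i^TB^{-1}w_j. \tag{17}$$
Lemma 1 gives
$$\|B^{-1}\|\prec\frac n{K^2},\quad\|B^{-1}H_k^T\|\prec\frac{\sqrt n}K,\quad\|B^{-1}H_k^T\|_F^2\prec\frac nK,\quad\|A_k^{-1}\|_F\prec\frac n{K^{3/2}}.$$
The Frobenius and nuclear norms of $W$ are at most twice those of $A_k^{-1/2}(B-A_k)A_k^{-1/2}$.

For $i\ne j$, the column $h_j$ is independent of $(H_k,h_i,w_i)$. So (17) and $\|E^{(k)}\|_F\le n^{0.2}$ imply $s^{(k)}_{ij}\prec\sqrt n$. Also $\sum_k\hat r_{kj}^2=O(n)$ by (5). By (16), the bounds
$$E^{(k)}_{ij}\prec\sigma\quad(i\ne j),\qquad E^{(k)}_{jj}\prec\sigma' \tag{18}$$
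therefore hold for all entries, with $\sigma=n^{3/2}u$ and $\sigma'=n^2u$.

Suppose that (18) holds with these or smaller values, and put $\nu=n^2\sigma/K^2+n\sigma'/K^{3/2}$. Split $B-A_k$ into its off-diagonal part, of Frobenius norm $\prec n\sigma$, and its diagonal part, of spectral norm $\prec\sigma'$. Hölder's inequality for Schatten norms gives $\|W\|_F\prec\nu$ and $\|W\|_*\prec\sqrt K\nu$. Then (17) yields
$$D^{(k)}_{ij}\prec\nu\quad(i\ne j),\qquad D^{(k)}_{jj}\prec\sqrt K\,\nu. \tag{19}$$

For the present values, $\nu\le2n^{-0.06}$. Thus, for distinct $i,j>k$,
$$s^{(k)}_{ij}\prec\sqrt K,\quad s^{(k)}_{jj}=K+O_\prec(\sqrt K),\quad\hat r_{kj}\prec1,\quad\mathbb P(|s^{(k)}_{ij}|<8\Lambda^2)\prec K^{-1/2}. \tag{20}$$
The last bound holds because $a_{ij}^{(k)}$ is conditionally Gaussian with variance $\|P_kh_i\|^2$. Its analogue after $l$ Gram updates is $(l+1)^{-1/2}$. The bound on $\|S^{(k_0)}\|_F$ follows from (20).

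### Step 2: Fresh randomness in each update

Fix $i<j$, and index the updates of entry $(i,j)$ by $\tau$, in order of execution. An update has error $\rho(s,\pm XY)$, where $(X,Y)$ is $(\hat h_{li},\hat h_{lj})$ or $(\hat r_{ki},\hat r_{kj})$. Put
$$\chi=\mathbf 1\{|X|,|Y|\le\Lambda\},\qquad\rho_\tau=\chi\,\mathbf 1\{|s|\le\Lambda\sqrt n\}\,\rho(s,\pm XY).$$
Then $|\rho_\tau|\le C\Lambda^2\bar u$ always, and $|\rho_\tau|\le C\Lambda^2u$ when $|s|<8\Lambda^2$. Each $E^{(k)}_{ij}$ is a partial sum of the $\rho_\tau$ plus $O_\prec(\bar u)$. The remainder comes from one division and from the $m$ independent symmetric terms $\hat h_{li}\hat h_{lj}-h_{li}h_{lj}$.

The *fresh variable* of an update is $h_{li}$ in the Gram stage, and the pivot column $h_k$ in the Cholesky stage. Neither $s$ nor any earlier update of this entry depends on it. Let $\mathbb E_\tau$ integrate this variable alone. For any $\Theta\in[0,1]$ that does not depend on $h_j$, and for $1\le|\xi|\le u^{-2}$, put
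$$\phi(\xi)=\mathbb E_\tau[\Theta\chi\,\mathrm e(\xi XY)].$$

*Gram updates.* Fix all variables except $h_{li}$ and $h_{lj}$. Then $\phi$ is a function of $Y$, and $\mathbb E|\phi|^2=\mathbb E[\Theta\chi\bar\phi\,\mathrm e(\xi XY)]$. Within $[-\Lambda,\Lambda]$, each of $X,Y$ falls in an interval of length $2/|\xi|$ with probability $\prec1/|\xi|+u$. Lemma 2 with $G=\bar\phi$ gives
$$\|\phi(\xi)\|_{L^2}\prec|\xi|^{-1/2}+u|\xi|^{1/2}. \tag{21}$$

*Cholesky updates.* Let $J$ be even. Expand $|\phi|^J$ using independent copies $h^{(1)},\dots,h^{(J)}$ of $h_k$, and let $X_a,Y_a$ be the values obtained with copy $a$. Fix everything except $h_i$ and $h_j$. Then $(X_a)_a$ and $(Y_a)_a$ are independent and identically distributed, and the factors $\Theta$ depend only on $h_i$. Replace their product by its conditional expectation given $(X_a)_a$. Lemma 2, with half the coordinates of $(Y_a)_a$ negated, gives
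$$\mathbb E|\phi(\xi)|^J\le(C\Lambda^2|\xi|)^{J/2}\,\mathbb P\Big(\max_a|X_a-Y_a|\le1/|\xi|\Big). \tag{22}$$

### Step 3: Size of the off-diagonal errors

Suppose that the first bound in (18) holds for all $k$, with $nu\le\sigma\le n^{3/2}u$. Let $\hat q_k$ be the last column of $H_k\hat R_k^{-1}$. With $B$ and $w$ taken at level $k-1$, identity (5) gives
$$\hat r_{kj}-\hat q_k^Th_j=\frac{E_{kj}-w_j^TB^{-1}(H_{k-1}^Th_k+w_k)}{\hat r_{kk}}\prec\eta_k:=\frac{n\sigma}{K^{3/2}}. \tag{23}$$
Here we used that $h_k$ is independent of $(H_{k-1},w_j)$.

Given $H_{k-1}$ and the copies of $h_k$, the vector $\big((h_i-h_j)^T\hat q_k^{(a)}\big)_a$ is Gaussian. Since $P_{k-1}\hat q_k^{(a)}=P_{k-1}h^{(a)}/\hat r^{(a)}_{kk}$, these projections are nearly orthonormal w.o.p. The covariance is then at least $I$. By (23), the probability in (22) is $\prec(1/|\xi|+\eta_k)^J$. Lemma 3 and Markov's inequality with large $J$ now give
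$$\mathbb E_\tau\rho_\tau\prec\gamma(\eta_k)+u$$
for the Cholesky updates. For a Gram update, (21) and Lemma 3 bound the mean of $\rho_\tau$, given the earlier rows of $H$, by $O_\prec(\gamma(u)+u)$.

Apply Azuma's inequality to each stage. Using (2), we get
$$E^{(k)}_{ij}\prec nu+n\gamma(u)+\sum_{l\le k_0}\gamma(\eta_l)\prec nu+(n\bar u\sigma)^{2/3}\prec(nu)^{1/3}\sigma^{2/3}.$$
Thus the ratio $\sigma/(nu)$ may be replaced by its power $2/3$. Finitely many repetitions make it smaller than any given positive power of $n$. Hence (18) holds with $\sigma=nu$, and from now on $\eta_k=n^2u/K^{3/2}$.

### Step 4: Size of the diagonal errors

Call an integer $l\le m$ *regular* if its distance from every power of two exceeds $\Lambda^3\sqrt l$. Only $O_\prec(\sqrt n)$ integers are irregular. Let $\rho_{jk}$ be the error in the update of $s_{jj}$ at step $k<j$. Then $\rho_{jk}\prec Ku$. If $K$ is regular, then by (20) this update stays in the binade of $K$ w.o.p.

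Put $\ell_k=\hat q_k^Th_j$. Given $\mathcal F_{j-1}$, the vector $(\ell_k)$ is Gaussian, and by Step 1 its covariance lies between $I/2$ and $2I$ w.o.p. We may therefore write $\ell_k=\ell_k'+G_k/2$, where the $G_k$ are independent standard Gaussians, independent of $\ell'$.

By (23) and Lemma 4, for regular $K$ we have w.o.p.
$$|\rho_{jk}-\psi_{\mathrm{ulp}(K)}(\ell_k)|\le\bar\psi_k(\ell_k).$$
Given $\ell'$, the pairs $(\psi_{\mathrm{ulp}(K)}(\ell_k),\bar\psi_k(\ell_k))$ are independent and bounded by $Cnu$. Their means are $O((nu)^{3/2})$ and $O_\prec(\eta_k)$. In particular,
$$\mathbb E[\rho_{jk}\mid\mathcal F_{j-1}]\prec(nu)^{3/2}+\eta_k\qquad(K\text{ regular}). \tag{24}$$

The Gram updates are treated in the same way, with $h_{lj}$ in place of $\ell_k$ and $u$ in place of $\eta_k$. Input rounding and the square root contribute $O_\prec(nu)$. Hoeffding's inequality gives, for every $j$,
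$$E^{(k)}_{jj}\prec n^{3/2}u+\sum_{l\le k}\eta_l\prec\frac{n^2u}{\sqrt K}.$$
This completes the proof of (7). It also shows that (19) holds with
$$\nu=m^3u/K^2 .$$
We keep this value of $\nu$, note that $\sqrt K\nu\le1$, and put $\delta_k=\nu/K=(m/K)^3u$.

### Step 5: Smoothing by the previous pivot

The accuracy $\eta_k$ is not sufficient for (8) and (9). We improve it by showing that almost all of the error in row $k$ is fixed before column $h_{k-1}$ is used. Let $k\ge2$.

By (19), $\hat r_{kj}-r_{kj}\prec\nu/\sqrt K$, and the same holds at step $k-1$. Comparing the computed and exact updates at step $k-1$, we obtain for $i,j\ge k$
$$D^{(k-1)}_{ij}-D^{(k-2)}_{ij}\prec\nu/\sqrt K\quad(i\ne j),\qquad D^{(k-1)}_{jj}-D^{(k-2)}_{jj}\prec\nu. \tag{25}$$
The entries $D^{(k-2)}_{ij}$ here do not depend on $h_{k-1}$. Given all other columns, $q_{k-1}$ is uniform on the unit sphere of the range of $P_{k-2}$, which has dimension $K+1$.

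*(i) Collisions.* Take $J=2$ in (22), and put
$$y=h_i-h_j,\qquad c_a=y^TP_{k-2}h^{(a)},\qquad U_a=q_{k-1}^Th^{(a)},\qquad V=q_{k-1}^Ty .$$
By (25),
$$\hat r^{(a)}_{kk}(X_a-Y_a)=c_a+z_a-U_aV+O_\prec(\sqrt K\delta_k),$$
where $z_a\prec\nu$ does not depend on $h_{k-1}$. Put $\mu=\Lambda\sqrt K(1/|\xi|+\delta_k)$. Up to a negligible event, the event in (22) implies, for $a=1,2$,
$$|c_a+z_a-U_aV|\le\mu,\qquad|c_a|\le\Lambda(|V|+\nu)+\mu .$$

W.o.p. the projections of $y/\sqrt2$, $h^{(1)}$ and $h^{(2)}$ by $P_{k-2}$ have Gram matrix $K(I+o(1))$. Condition on all columns except $h_{k-1}$, and on $V$ with $|V|\le\Lambda$. Then $(U_1,U_2)$ has a bounded density. So the first pair of inequalities has conditional probability at most $C\min(1,\mu^2/V^2)$.

Next, given $\mathcal F_{k-1}$ and $y$, the $c_a$ are independent centered Gaussians, with variance $\asymp K$ w.o.p. Finally, $V\sim\mathcal N(0,2)$. The probability in (22) is therefore
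$$\prec\frac1K\,\mathbb E\Big[\min\Big(1,\frac{\mu^2}{V^2}\Big)(V^2+\nu^2+\mu^2)\Big]\prec\frac{\mu^2+\mu\nu^2}K\prec\Big(\frac1{|\xi|}+\delta_k\Big)^2,$$
because $\nu^2\le\nu/\sqrt K\le\mu$. Hence, for Cholesky updates,
$$\|\phi(\xi)\|_{L^2}\prec|\xi|^{-1/2}+\delta_k|\xi|^{1/2}. \tag{26}$$

*(ii) The law of one entry.* Define
$$\Phi(a,D)=\frac{a_1+D_1}{\sqrt{a_2+D_2}}-\frac{a_1}{\sqrt{a_2}},\qquad a=(a_{kj},a_{kk}),\quad D=(D_{kj},D_{kk}).$$
At level $k-1$ it equals $\hat r_{kj}-r_{kj}+O_\prec(u)$. Let $\vartheta$ be its value at level $k-2$.

Between these two points, the derivatives of $\Phi$ in $D_1$, $D_2$ and $a$ are $O_\prec(K^{-1/2})$, $O_\prec(K^{-1})$ and $O_\prec(\nu/K)$. The change in $a$ is $O_\prec(1)$. By (25),
$$\hat r_{kj}=r_{kj}+\vartheta+O_\prec(\delta_k),\qquad\vartheta\prec\nu/\sqrt K, \tag{27}$$
and $\vartheta$ does not depend on $h_{k-1}$.

Condition on all columns except $h_{k-1}$, and on $U=r_{k-1,k}$. Then
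$$r_{kj}=\frac{a^{(k-2)}_{kj}-U\,r_{k-1,j}}{\big(a^{(k-2)}_{kk}-U^2\big)^{1/2}}$$
is an affine function of one coordinate of a uniform point on a sphere. W.o.p. its density is unimodal and at most $C\sqrt K/|U|$. A shift by $\vartheta$ thus changes its law by at most $C\min(1,\Lambda\nu/|U|)$ in total variation.

Let $\mathcal G=\sigma(\mathcal F_{k-2},h_j)$. Since $U$ has a bounded density, averaging gives
$$d_{\rm TV}\big(\mathrm{Law}(r_{kj}+\vartheta\mid\mathcal G),\,\mathrm{Law}(r_{kj}\mid\mathcal G)\big)\prec\nu. \tag{28}$$

### Step 6: Proof of (8)

Put $f_\tau=\mathbb E[\rho_\tau h_j\mid\mathcal F_{j-1}]$. It depends only on the fresh variables up to $\tau$. Orthogonality of martingale differences gives
$$\Big\|\sum_\tau f_\tau\Big\|_{L^2}\le\sum_\tau\|\mathbb E_\tau f_\tau\|_{L^2}+\Big(\sum_\tau\|f_\tau\|_{L^2}^2\Big)^{1/2}.$$
We move Cholesky step $1$ into the remainder $O_\prec(\bar u)$. Let $\gamma_\tau=\gamma(u)$ for Gram updates, and $\gamma_\tau=\gamma(\delta_k)$ for the other updates. Let $\pi_\tau=\mathbb P(|s|<8\Lambda^2)$. By (20), $\sum\pi_\tau\prec\sqrt n$ and $\sum\sqrt{\pi_\tau}\prec n^{3/4}$.

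The coordinates of $h_j$ are orthonormal in $L^2$. Bessel's inequality, (21), (26) and Lemma 3 therefore give
$$\|\mathbb E_\tau f_\tau\|_{L^2}\le\|\mathbb E_\tau\rho_\tau\|_{L^2}\prec\gamma_\tau+u\sqrt{\pi_\tau}.$$

Let $\rho_\tau'$ be computed with an independent copy $h_j'$ of $h_j$. It does not depend on $h_j$. Its positive and negative parts, divided by $C\Lambda^2\bar u$, are thus admissible choices of $\Theta$. Hence
$$\|f_\tau\|_{L^2}^2=\mathbb E[\rho_\tau\rho_\tau'\,h_j^Th_j']\prec\sqrt n\,\bar u\,(\gamma_\tau+u\pi_\tau),$$
where we applied $\mathbb E_\tau$ first and used $h_j^Th_j'\prec\sqrt n$.

Since $\gamma(\delta_k)\le(m/K)^2\gamma(u)$, we have $\sum_\tau\gamma_\tau\prec n^2\gamma(u)/K_i$. Summing over $i$, the left side of (8) is
$$O_\prec\big(n^2\gamma(u)+n^{7/4}u+n^2\sqrt{u\gamma(u)}\big).$$
By (2), $\gamma(u)\le2n^{-2.715}$. The three terms are $O(n^{-0.715})$, $O(n^{-0.56})$ and $O(n^{-0.5125})$. This proves (8).

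### Step 7: Proof of (9)

Call step $k\ge2$ *critical* if $s^{(k-2)}_{jj}$ is within $3\Lambda^2$ of a power of two. By (19), $s^{(k)}_{jj}=a^{(k)}_{jj}+O_\prec(1)$. The decrements of $a^{(k)}_{jj}$ are the independent $\chi^2_1$ variables $r_{kj}^2$. So there are only $O_\prec(1)$ critical steps. Together with step $1$, they contribute $O_\prec(nu)$.

At any other step, the update stays w.o.p. in the binade of spacing $\Delta=\mathrm{ulp}(s^{(k-2)}_{jj})$, which is $\mathcal G$-measurable. Given $\mathcal G$, the density $f$ of $r_{kj}$ is proportional to $(1-x^2/a^{(k-2)}_{jj})_+^{(K-2)/2}$. W.o.p. it satisfies the hypothesis of Lemma 4, and $\sqrt{2\pi}f(0)=1+O_\prec(K^{-1/2})$. By (27), (28) and Lemma 4,
$$\mathbb E[\rho_{jk}\mid\mathcal G]=c_*\Delta^{3/2}+O_\prec\big(\delta_k+\Delta\nu+\Delta^2+\Delta^{3/2}K^{-1/2}\big).$$
Since $n^2u\le1$, the error is $O_\prec(\delta_k)$. It is also trivially $O_\prec(Ku)$. Replacing $\Delta$ by $\mathrm{ulp}(K)$ affects only irregular $K$, at a total cost of $O_\prec(n^2u^{3/2})$.

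Put $Y_k=\mathbb E[\rho_{jk}\mid\mathcal F_{j-1}]$, which is $\mathcal F_k$-measurable. Averaging the last display over $h_j$ evaluates $\mathbb E[Y_k\mid\mathcal F_{k-2}]$. The differences $Y_k-\mathbb E[Y_k\mid\mathcal F_{k-2}]$ form two martingale difference sequences, one for each parity of $k$. We bound them by (24) for regular $K$, and by $O_\prec(nu)$ otherwise. Their sum has $L^2$ norm
$$O_\prec\big(n^{5/4}u+n^2u/K_j\big).$$

The Gram errors of entry $(j,j)$ depend on $h_j$ only. Condition on the earlier rows, apply Lemma 4 with $x=h_{lj}$ and $\delta=u$, and treat critical and irregular steps as above. This gives
$$\mathbb EE^{(0)}_{jj}=-c_*\sum_{l\le m}\mathrm{ulp}(l)^{3/2}+O_\prec(nu).$$

The Cholesky steps $k<j$ cancel the terms $l=m-j+2,\dots,m$. The terms left over equal $-b_j+O((nu)^{3/2})$. Therefore
$$\big\|\mathbb E[E_{jj}\mid\mathcal F_{j-1}]+b_j\big\|_{L^2}\prec n^{5/4}u+\frac{n^2u}{K_j}+\sum_{k<j}\min\Big(\frac{m^3u}{K_k^3},K_ku\Big).$$
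The last sum also covers the terms $c_*\mathrm{ulp}(K_k)^{3/2}$ with $k>k_0$, which are absent from $E$. Summing over $j$, and using $\sum_KK\min(m^3/K^3,K)=O(n^{9/4})$, proves (9). ∎

## Appendix D: Proof of Theorem 3

*The first $k_0$ steps.* Assume (2), and apply Theorem 1 to $N=E+bI$ with $\varepsilon=n^{-1/80}$. Conditions (a) and (b) follow from (7) and (8). Condition (c) follows from (9) and
$$\Big|\sum_{i\le j}(b-b_i)\Big|=\Big|\sum_{i>j}(b-b_i)\Big|\le CK_jn^{5/2}u^{3/2}\le\varepsilon\sqrt{K_j}.$$
So, with probability tending to one,
$$-n^{-1/90}A\le E+bI\le n^{-1/90}A. \tag{29}$$

*The remaining steps.* Put $p=n-k_0$, $S=S^{(k_0)}$ and $\beta=C_0pu\|S\|_F$, with $C_0$ a large constant. We need two deterministic facts, which go back to Wilkinson [6].

First, if $S>\beta I$, the factorization of $S$ succeeds. As long as the accumulated error has Frobenius norm at most $\beta$, the current Schur complement is positive definite, with Frobenius norm at most $2\|S\|_F$. The next pivot is then positive. By (16), the next error is at most $Cu\|S\|_F\le\beta/p$.

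Second, if the factorization succeeds, its backward error is at most $\beta$. Let $\mathcal E$ be the sum of the Frobenius norms of the errors of these steps. The matrix $\sum_{l>k_0}x_lx_l^T$ has Frobenius norm at most $\|S\|_F+\mathcal E$. So does every partial sum, because the terms are positive semidefinite. Each computed Schur complement is within $\mathcal E$ of such a partial sum. By (16), $\mathcal E\le Cpu(\|S\|_F+\mathcal E)$, and hence $\mathcal E\le\beta$.

Let $\Pi=0\oplus I_p$, and let $R_{22}$ be the trailing block of $R$ of order $p$. Then $\Pi\le\|R_{22}^{-1}\|^2A$. By Lemma 1, $R_{22}$ is distributed as the triangular factor of a $(p+d)\times p$ Gaussian matrix, so $\|R_{22}^{-1}\|^2=O_P(p)$. Theorem 2 gives $\beta\prec p^{5/2}u$, and $p^{7/2}u=O(n^{-0.12})$. So, with probability tending to one,
$$\beta\Pi\le n^{-1/10}A. \tag{30}$$

*Conclusion.* Suppose that $(1-n^{-1/100})\lambda_{\min}(A)>b$. By (29) and (30), $A+E-\beta\Pi$ is positive definite. Its Schur complement $S-\beta I$ is then positive definite, and the algorithm succeeds. Conversely, on success $\hat R^T\hat R-A-E$ lies between $-\beta\Pi$ and $\beta\Pi$. Together with (29) and (30), this gives (10).

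Finally, let $u<n^{-5}$. Apply the two deterministic facts to $S^{(0)}$ with $p=n$. Then $\|E^{(0)}\|$, $\beta$ and $b$ are all $O_\prec(n^{5/2}u)$, while $\|A^{-1}\|=O_P(n)$. So (29) and (30) hold with $k_0=0$, and the same conclusion follows. ∎
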